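# Size versus strength of linear relaxations for multivariate decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer formulations for multivariate decision trees are strengthened by describing, exactly or approximately, the convex hull $W_D$ of the ways in which a depth $D$ tree can route $N$ datapoints with $p$ features. We study how large such a description must be on typical numerical data, when arbitrary inequalities and auxiliary variables are allowed. We first consider independent feature vectors with bounded densities. We prove that, on random labels, every linear relaxation with $R$ inequalities reports a training accuracy of at least $1/2+(NR)^{-1/p}/\operatorname{polylog}(NR)$. The exponent is sharp: for fixed $p$, $D$ and $0<a<1/2$, certifying that the accuracy is at most $1/2+N^{-a}$ takes $N^{ap+O(1)}$ inequalities. We then show that, for arbitrary labels, the exponent also grows linearly with the depth. For fixed $p\ge5$ and $D$, and for data sampled from any continuous density, the extension complexity of $W_D$ is $N^{\Theta(pD)}$. Hence, up to an absolute constant factor in the exponent, no linear description is smaller than the one that enumerates all sequences of splits along a path.

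**Keywords:** optimal decision tree · extended formulation · average-case lower bound.

## 1 Introduction

A multivariate decision tree classifies a point through a short sequence of linear tests. Mixed-integer programming (MIP) is a standard way to find the tree of a given depth with the best training accuracy [2, 23]. To prove that a tree is optimal, a solver needs good upper bounds, and it obtains them from linear relaxations. These bounds tend to be poor, which has motivated a search for stronger formulations.

Michini and Zhou [18] isolated the object behind this search. It is the polytope $W_D$ whose vertices are the routings of the data that a depth $D$ tree can realize. They proposed to characterize it, with numerical datasets as the main application. Since $W_D$ depends only on the feature vectors, a good description of it serves every labeling. We ask how good a description of a given size can be.

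**Related work.** Boutilier et al. [3] introduced the shattering inequalities, which exclude minimal nonseparable configurations of datapoints. Michini and Zhou [18] proved that those at the root define facets of $W_D$ for data in general position, and noted that they do not give a complete description. A complete description with $O(N^{pD})$ inequalities follows from dynamic programming [15]. Tu and Fan [20] develop such a formulation for binary features, and He [13] gives enumerative algorithms for multivariate splits. We know of no earlier superlinear lower bound on the size of a description of $W_D$ for random data.

Lower bounds for linear formulations rest on the factorization theorem of Yannakakis [22], which was extended to approximations in [4]. They are known for refuting random constraint satisfaction problems [7] and for convex hulls of independent random points [14]. Exponential bounds for several combinatorial problems were recently derived from bounded independence [9]. In our setting the formulation may depend arbitrarily on the random feature vectors, and the vertices of the polytope are strongly dependent. The closest technique is that of Fawzi [10], who bounded the size of polytopes that approximate the Gaussian width of the density matrices. Section 4 borrows his idea of correlating a factorization with a test that is linear in a random objective.

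**Our contributions.** Our first main result, Theorem 1, bounds the strength of every relaxation in terms of its size, for all $N$, $p$ and $D$. It needs no adversarial instance: the feature vectors are independent with bounded densities, and the labels are coin flips. The optimal accuracy is then $1/2+O(\sqrt{2^Dp\log N/N})$. A relaxation with $R$ inequalities nevertheless reports
$$\frac12+\Omega\left(\frac{(NR)^{-1/p}}{\log^3(NR)}\right).$$
For $p\ge\log N$, every relaxation of polynomial size therefore reports $1/2+\Omega(1/\log^3N)$. We show that the exponent $1/p$ is the right one at every depth. It also follows that $W_1$ needs $N^{p/2-1-o(1)}$ inequalities for fixed $p$, and $N^{\Omega(p)}$ inequalities as soon as $N\ge p^8$.

Our second main result, Theorem 2, shows that depth multiplies the exponent. A relaxation that is accurate within $\varepsilon\ge N^{-1/2}$ on all labelings needs $\Omega(\varepsilon^{-(1/2-o(1))pD})$ inequalities, where $o(1)$ vanishes as $p$ and $D$ grow. On the other hand, $O(N+\varepsilon^{-(p+1)D})$ inequalities suffice. In particular, $W_D$ has extension complexity $N^{\Theta(pD)}$. We do not determine the best constant in this exponent, and our bounds do not cover branching or semidefinite relaxations.

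## 2 Problem setting

We follow the notation of [18]. The feature vectors are $x^1,\dots,x^N\in[0,1]^p$, with $N\ge3$. The branch nodes are $\mathcal B=\{1,\dots,2^D-1\}$ and the leaves are $\mathcal L=\{2^D,\dots,2^{D+1}-1\}$. A *tree* assigns an affine function $g_t$ to each $t\in\mathcal B$. A point $x$ at node $t$ moves to $2t$ if $g_t(x)\le0$, and to $2t+1$ otherwise. Logarithms are natural. The letters $c$ and $C$ denote positive constants, which are absolute unless other parameters have been fixed.

**Realizable routings.** The routing of a tree is the binary vector $w$ in which $w_{it}=1$ if $x^i$ visits node $t$. It satisfies
$$w\ge0,\qquad \sum_{t\in\mathcal L}w_{it}=1,\qquad w_{it}=w_{i,2t}+w_{i,2t+1}\qquad\forall i\in[N],\ t\in\mathcal B.\tag{1}$$
The convex hull of all such routings is $W_D$. Halfspaces induce at most $2N^p$ dichotomies of the data [8], so there are at most $(2N^p)^{2^D}$ routings.

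**Problem formulation.** Two classes suffice for our bounds, so a *labeling* is a vector $y\in\{\pm1\}^N$. We give leaf $t$ the class $(-1)^t$. This loses nothing, since a split at the last level can be reversed or made trivial. Let $T(x)\in\{\pm1\}$ be the prediction of a tree $T$, and define $\chi_i(w)=\sum_{t\in\mathcal L}(-1)^tw_{it}$. The training accuracy of a routing $w$ is $1/2+y^\top\chi(w)/(2N)$.

**Definition 1.** *A* relaxation *is a polytope $Q\supseteq W_D$ whose points satisfy (1). Its* size, *or extension complexity, is the least number of inequalities in a linear system that projects onto $Q$. Auxiliary variables and equations are not counted. We set*
$$h_Q(y)=\max_{w\in Q}y^\top\chi(w),\qquad U_Q(y)=\frac12+\frac{h_Q(y)}{2N},\qquad \operatorname{gap}(Q)=\max_y\big(U_Q(y)-U_{W_D}(y)\big).$$

Thus $U_Q(y)$ is the bound reported by $Q$, and $U_{W_D}(y)$ is the optimal accuracy. Like $W_D$ and the shattering inequalities, $Q$ may depend on the feature vectors but not on the labels. Without this restriction, a single inequality would close the gap.

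Our lower bounds carry over to the complete MIP formulation of [3, 18]. Its linear relaxation with $w\in Q$ may use our leaf classes, so its value is at least $NU_Q(y)$. Moreover, the convex hull of its feasible set projects onto $W_D$.

For a uniformly random labeling, the maximal inequality for subgaussian variables gives
$$\mathbb E_y\,U_{W_D}(y)\le\frac12+\sqrt{\frac{2^Dp\log N}{N}}.\tag{2}$$

## 3 Preliminaries

This section collects four lemmas. The first is the easy direction of the theorem of Yannakakis [22].

**Lemma 1.** *If a relaxation $Q$ has size at most $R$, then there are nonnegative functions $\alpha_r$, $\beta_r$ such that, for every routing $w$ and labeling $y$,*
$$h_Q(y)-y^\top\chi(w)=\sum_{r=1}^R\alpha_r(w)\beta_r(y).$$

*Proof.* Fix a lift of each routing to the linear system, and let $\alpha_r(w)$ be the slack of this lift in inequality $r$. Let $\beta_r(y)$ be the multiplier of that inequality in an optimal dual solution for the objective $y^\top\chi$. The identity is linear programming duality. □

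Next we record the upper bounds, which use standard tools [15, 20]. Halfspaces have VC dimension $p+1$. By Haussler's theorem [12], for every finite point set $A$ and $0<\varepsilon\le1$, there are at most $(30/\varepsilon)^{p+1}$ halfspaces such that every halfspace disagrees with one of them on at most $\varepsilon|A|$ points. We call such a family an *$\varepsilon$-cover* on $A$.

**Lemma 2.** *For every dataset, $W_D$ has size at most $2^D(2N^p)^D$. For $0<\varepsilon\le1$, there is a relaxation with gap at most $\varepsilon$ and size at most $2^{D+2}N+2^D(30D/\varepsilon)^{(p+1)D}$.*

*Proof.* Let $\mathcal H$ be a family of halfspaces, and let $P$ be the convex hull of the routings that use only splits from $\mathcal H$. Introduce a variable $\lambda_{t,\sigma}\ge0$ for each $t\in\mathcal B$ and each assignment $\sigma$ of splits to the path from the root to $t$. Require that the root variables sum to one, and that $\sum_{H\in\mathcal H}\lambda_{t',(\sigma,H)}=\lambda_{t,\sigma}$ for each child $t'\in\mathcal B$ of $t$.

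By sampling from the root downward, we see that the solutions are exactly the path marginals of random trees. The expected routing is linear in these marginals, so $P$ has size at most $2^D|\mathcal H|^D$. Taking all dichotomies gives the first statement.

Now let $\mathcal H$ be an $(\varepsilon/D)$-cover on the data. Rounding the splits of a tree to $\mathcal H$ reroutes at most $\varepsilon N$ datapoints, provided that we round from the root downward and, at each node, use an $(\varepsilon/D)$-cover on the datapoints that reach it. The formulation above allows the available splits at a node to depend on $\sigma$ in this way, with the same size bound. Let $P$ be the resulting polytope. Let $Q$ consist of the solutions $w$ of (1) with $\sum_{i}\sum_{t\in\mathcal L}|w_{it}-w'_{it}|\le2\varepsilon N$ for some $w'\in P$. Then $Q\supseteq W_D$, its gap is at most $\varepsilon$, and it needs at most $2^{D+2}N$ further inequalities. □

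The functions $\alpha_r$ of Lemma 1 are chosen after the data are drawn, so we need an estimate that holds for all functions at once. The proof combines Maurey's sampling method, as used in [19], with a PAC-Bayesian change of measure [17].

**Lemma 3.** *Let $x^1,\dots,x^N$ be independent, with laws $\mu_1,\dots,\mu_N$. Let $u$ be a random parameter, and let $\phi(x,u)\in[-1,1]$ be measurable. With probability at least $1-1/N$, the following holds for every $\Gamma\ge1$ and every measurable $\alpha$ with $0\le\alpha\le\Gamma$ and $\mathbb E_u\alpha=1$. The function $m(x)=\mathbb E_u[\alpha(u)\phi(x,u)]$ satisfies*
$$\sum_{i=1}^Nm(x^i)^2\le C\sum_{i=1}^N\int m^2\,d\mu_i+C\log^2N\,\log(e\Gamma).$$

*Proof.* Let $\tau=2^{-j}$ with $1\le j\le\lceil\log_2N\rceil$, and let $M=\lceil8\tau^{-2}\log(2N)\rceil$. For $\mathbf u=(u_1,\dots,u_M)$, let $A_{\mathbf u}$ be the set of $x$ with $|M^{-1}\sum_l\phi(x,u_l)|\ge\tau$. Define
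$$Z(\mathbf u)=|\{i:x^i\in A_{\mathbf u}\}|-2\sum_i\mu_i(A_{\mathbf u}).$$
For fixed $\mathbf u$, independence shows that the expectation of $e^{Z(\mathbf u)}$ over the data is at most one. Let $u_1,\dots,u_M$ be independent copies of $u$. By Markov's inequality and a union bound, with probability at least $1-1/N$ the data satisfy $\mathbb E_{\mathbf u}e^{Z}\le e^M$ for every $\tau$. Assume that they do.

Now draw the $u_l$ independently from the law reweighted by $\alpha$, and write $\mathbb E_\alpha$ for the expectation. Jensen's inequality gives
$$\mathbb E_\alpha Z\le\log\mathbb E_\alpha e^Z\le M\log(e\Gamma).$$
For each $x$, Hoeffding's inequality shows that $M^{-1}\sum_l\phi(x,u_l)$ is within $\tau/2$ of $m(x)$, except with probability $1/N$. Therefore
$$|\{i:|m(x^i)|\ge2\tau\}|\le2\sum_i\mu_i\{|m|\ge\tau/2\}+3+M\log(e\Gamma).$$
We multiply by $16\tau^2$ and sum over $\tau$. The lemma follows from the pointwise bounds $m^2\le4/N^2+\sum_\tau16\tau^2\mathbf 1[|m|\ge2\tau]$ and $\sum_\tau\tau^2\mathbf 1[|m|\ge\tau/2]\le6m^2$. □

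The last lemma is used only in Section 5. It concerns the kernel $(u^\top v)^2$ studied in [4, 10], which we need in fixed dimension and at high accuracy. The proof follows the direct sum method of information complexity [1, 5]. Claim 1 is a form of the principle that small discrepancy forces large information cost [6]. We apply it to a point-line distribution similar to that of [11]. Let $B^n$ be the Euclidean unit ball.

**Lemma 4.** *Fix $n\ge5$ and $0<\gamma<1/2$. Let $R\ge1$ and $\delta>0$, and let $\alpha_r,\beta_r$ be bounded nonnegative measurable functions on $B^n$ such that*
$$\Big|\sum_{r=1}^R\alpha_r(u)\beta_r(v)-(u^\top v)^2\Big|\le\delta\qquad\forall u,v\in B^n.$$
*Then $R\ge c\,\delta^{-(n-4)/2+\gamma}$.*

*Proof.* Set $m=n-2$, $\kappa=\gamma/(5n)$, $\eta=2n^2\sqrt{\delta/\kappa}$ and $K=\kappa^2/\eta$. We may assume that $\delta$ is small enough that $K\ge1$, and hence $\eta<1/4$.

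Give $\mathcal X=[0,1/2]\times[0,1)$ the uniform probability measure. Let $\nu_z$ be the law of the pair $X=(a,s)$, $Y=(b,s')$ in $\mathcal X$, where $a,b,s$ are independent and uniform, and $s'=s+ab+z \bmod 1$. Both marginals are uniform. Expanding $f,g\in L^2(\mathcal X)$ in Fourier series in the second coordinate gives
$$\mathbb E_{\nu_z}[f(X)g(Y)]=\sum_{k\in\mathbb Z}e^{2\pi\mathrm ikz}\,\mathbb E_{a,b}\big[\hat f(a,-k)\,\hat g(b,k)\,e^{2\pi\mathrm ikab}\big].$$
For $k\ne0$, Plancherel's theorem on $\mathbb R$ bounds the last expectation in absolute value by $2|k|^{-1/2}\|\hat f(\cdot,-k)\|_2\|\hat g(\cdot,k)\|_2$. Also, $|e^{2\pi\mathrm ik\eta}-1|\le2\sqrt{\pi|k|\eta}$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E_{\nu_0}[fg]-\mathbb E_{\nu_\eta}[fg]\big|\le8\sqrt\eta\,\|f\|_2\|g\|_2.\tag{3}$$

In the rest of the proof, $(X,Y)$ has law $\nu_0^l$ with $l=1$ or $l=m$, unless a subscript says otherwise. Let $\alpha(X)$ and $\beta(Y)$ be bounded away from zero and infinity. Put $Z_0=\mathbb E[\alpha\beta]$, let $\Pi$ be the law with density $\alpha\beta/Z_0$, and define
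$$\Theta=\frac{\alpha\beta}{\mathbb E[\alpha\mid Y]\,\mathbb E[\beta\mid X]},\qquad J(\alpha,\beta)=\mathbb E_\Pi\log\Theta.$$

*Claim 1. If $l=1$, then $J(\alpha,\beta)\ge\big(1-8\kappa-2\,\mathbb E_{\nu_\eta}[\alpha\beta]/Z_0\big)\log K-2$.*

*Proof of claim.* Let $\varphi(X)=\alpha/\mathbb E[\beta\mid X]$ and $\psi(Y)=K\,\mathbb E[\alpha\mid Y]/\beta$. Consider
$$V=\frac K{K+\Theta}=\frac{\psi}{\varphi+\psi}=\int_0^\infty e^{-t\varphi}\,\psi e^{-t\psi}\,dt.$$
We apply (3) to $\alpha e^{-t\varphi}$ and $\beta\psi e^{-t\psi}$, and then the Cauchy–Schwarz inequality in $t$. This gives
$$\mathbb E[\alpha\beta V]-\mathbb E_{\nu_\eta}[\alpha\beta V]\le8\sqrt\eta\,\Big(\mathbb E\frac{\alpha^2}{2\varphi}\Big)^{1/2}\Big(\mathbb E\frac{\beta^2\psi}2\Big)^{1/2}=4\kappa Z_0.$$
Since $V\le1$, we obtain $\mathbb E_\Pi V\le4\kappa+\mathbb E_{\nu_\eta}[\alpha\beta]/Z_0$. Again by Cauchy–Schwarz,
$$\mathbb E_\Pi\Theta^{-1/2}=Z_0^{-1}\,\mathbb E\Big[\sqrt{\alpha\,\mathbb E[\beta\mid X]}\,\sqrt{\beta\,\mathbb E[\alpha\mid Y]}\Big]\le1.$$
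It remains to take expectations in $\log\Theta\ge(1-2V)\log K-2\Theta^{-1/2}$. This inequality is clear if $\Theta\ge K$. Otherwise it follows from $V\ge1/2$ and $\log\Theta\ge-2\Theta^{-1/2}$. ◇

For $l=m$ and $i\in[m]$, let $Z_i$ be the expectation of $\alpha\beta$ when the pair $(X_i,Y_i)$ is drawn from $\nu_\eta$ and the other pairs from $\nu_0$.

*Claim 2. If $\alpha,\beta\ge0$ are bounded functions on $\mathcal X^m$ and $\alpha\beta\le1$ almost surely under $\nu_0^m$, then*
$$Z_0\le\frac1{\kappa m}\sum_{i=1}^mZ_i+e^mK^{-(1-10\kappa)m/2}\sqrt{\mathbb E\alpha\,\mathbb E\beta}.$$

*Proof of claim.* By continuity, we may assume that $\alpha$ and $\beta$ are bounded away from zero. We may also assume that $\sum_iZ_i\le\kappa mZ_0$. We have $\mathbb E_\Pi[1/\mathbb E[\alpha\mid Y]]=\mathbb E\beta/Z_0$, and symmetrically with $\alpha$ and $\beta$ exchanged. Thus $\alpha\beta\le1$ and Jensen's inequality give
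$$J(\alpha,\beta)\le\log\big(\mathbb E\alpha\,\mathbb E\beta/Z_0^2\big).\tag{4}$$

Write $\mathrm{KL}(\cdot\mid\cdot)$ for the conditional relative entropy of $\Pi$ with respect to $\nu_0^m$, and let $G_i=(X_{<i},Y_{>i})$. Then
$$J(\alpha,\beta)=\mathrm{KL}(X\mid Y)+\mathrm{KL}(Y\mid X)\ge\sum_{i=1}^m\big(\mathrm{KL}(X_i\mid Y_i,G_i)+\mathrm{KL}(Y_i\mid X_i,G_i)\big).$$
Here we used the chain rule, in increasing order for $X$ and in decreasing order for $Y$. We then dropped $Y_{<i}$ and $X_{>i}$, respectively, from the conditioning. Convexity allows this, because the conditional laws under $\nu_0^m$ do not change.

Under $\nu_0^m$, given $G_i$, the three objects $(X_i,Y_i)$, $X_{>i}$ and $Y_{<i}$ are independent. For a fixed value of $G_i$, let $\tilde\alpha(X_i)$ be the conditional average of $\alpha$ over $X_{>i}$, and let $\tilde\beta(Y_i)$ be that of $\beta$ over $Y_{<i}$. The conditional law of $(X_i,Y_i)$ under $\Pi$ is proportional to $\tilde\alpha\tilde\beta\,\nu_0$. Hence the $i$-th summand equals $\mathbb E_\Pi J(\tilde\alpha,\tilde\beta)$. Moreover,
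$$\mathbb E_\Pi\big[\mathbb E_{\nu_\eta}[\tilde\alpha\tilde\beta]\,/\,\mathbb E_{\nu_0}[\tilde\alpha\tilde\beta]\big]=Z_i/Z_0.$$
Claim 1 now gives $J(\alpha,\beta)\ge m(1-10\kappa)\log K-2m$. Comparing with (4) proves the claim. ◇

We map $X,Y\in\mathcal X^m$ into $B^n$ by
$$u=\tfrac1n\Big(a_1,\dots,a_m,\sum_is_i,\,1\Big),\qquad v=\tfrac1n\Big(b_1,\dots,b_m,\,1,\,\eta-\sum_is'_i\Big).$$
Let $\mathcal E$ be the event that $s_i\le1/2$ for all $i$. It has probability $2^{-m}$, and on it no reduction modulo one occurs. On $\mathcal E$ we therefore have $u^\top v=\eta/n^2$ under $\nu_0^m$, and $u^\top v=0$ if one pair is drawn from $\nu_\eta$ instead.

Multiply each $\alpha_r$ by $n^4\mathbf 1_{\mathcal E}/(2\eta^2)$. On $\mathcal E$, the sum $\sum_r\alpha_r\beta_r$ is then within $\kappa/8$ of $1/2$ in the first case, and at most $\kappa/8$ in the second. It is at most $n^4/\eta^2$ for all $X,Y$. Summing Claim 2 over $r$ and using Cauchy–Schwarz yields
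$$2^{-m}\Big(\frac12-\frac\kappa8\Big)\le\frac{2^{-m}}8+e^mK^{-(1-10\kappa)m/2}\sqrt{Rn^4/\eta^2}.$$
Hence $R\ge c\,\eta^{2-(1-10\kappa)m}$, which implies the stated bound. □

## 4 Strength of relaxations for random labels

In this section we only assume that the feature vectors are not too concentrated.

**Definition 2.** *Let $L\ge1$. A random dataset is* $L$-smooth *if $x^1,\dots,x^N$ are independent and, for all $i\in[N]$ and $k\in[p]$, the first $k$ coordinates of $x^i$ have a joint density that is at most $L^k$.*

This covers samples from any density bounded by $L$. It also covers an arbitrary dataset after each entry is independently redrawn from a subinterval of $[0,1]$ of length $1/L$.

**Theorem 1.** *Let $p,D,R\ge1$ be integers, and let the dataset be $L$-smooth. With probability at least $1-1/N$, every relaxation $Q$ of size at most $R$ satisfies*
$$\mathbb E_y\,U_Q(y)\ge\frac12+\frac{c\,(NR)^{-1/p}}{L\log^3(NR)},$$
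*where $y$ is a uniformly random labeling and $c$ is an absolute constant.*

Changing one label changes $U_Q$ by at most $1/N$. By the bounded differences inequality, $U_Q(y)$ is thus within $\sqrt{\log N/N}$ of its mean for all but a fraction $2/N^2$ of the labelings.

*Proof.* The idea is that a random halfspace is correlated with a fast plane wave in its normal direction, while no small family of nonnegative functions can account for this correlation.

Let $\ell=\log(NR)$ and $k=\min\{p,\lceil\ell\rceil\}$. Let $\omega$ be the smallest number such that $\omega\ge2\pi L(NR)^{1/k}$ and $k\omega$ is an odd multiple of $\pi$. Since $(NR)^{1/k}\le e(NR)^{1/p}$, we have
$$k\omega\le CL\ell\,(NR)^{1/p}.\tag{5}$$
Let $u=(a,b)$ be uniform in $[0,1]^k\times[0,k]$, and put $g_u(x)=\sum_{j\le k}a_jx_j-b$. Let $T_u$ be a depth $D$ tree that predicts $\operatorname{sign}g_u$ and has constant rules below the root. Define $\phi(x,u)=\sin(\omega g_u(x))$. For each $z\in[0,k]$,
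$$\int_0^k\sin(\omega|z-b|)\,db=\frac{2-\cos(\omega z)-\cos(\omega(k-z))}{\omega}=\frac2\omega.$$
Consequently,
$$\mathbb E_u[T_u(x)\phi(x,u)]=\frac2{k\omega}\qquad\forall x\in[0,1]^p.\tag{6}$$
From now on, assume that the data satisfy the conclusion of Lemma 3 for this $\phi$.

*Claim 3. If $0\le\alpha\le\Gamma$ and $\mathbb E_u\alpha=1$, then $m(x)=\mathbb E_u[\alpha(u)\phi(x,u)]$ satisfies*
$$\sum_im(x^i)^2\le C\big(\Gamma/R+\log^2N\,\log(e\Gamma)\big).$$

*Proof of claim.* Let $F(a)=\mathbb E_b[\alpha(a,b)e^{-\mathrm i\omega b}]$, so that $\|F\|_2^2\le\mathbb E\alpha^2\le\Gamma$. As a function of the first $k$ coordinates of $x$, $m$ is the imaginary part of $\int_{[0,1]^k}F(a)e^{\mathrm i\omega a^\top x}da$. Smoothness and Plancherel's theorem give
$$\int m^2d\mu_i\le(2\pi L/\omega)^k\,\Gamma\le\frac{\Gamma}{NR}.$$
Now apply Lemma 3. ◇

*Claim 4. If $0\le\beta\le\Gamma$ and $\mathbb E_y\beta=1$, then $\hat\beta=\mathbb E_y[\beta(y)y]$ satisfies $\|\hat\beta\|^2\le2\log\Gamma$.*

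*Proof of claim.* This is the standard level-one inequality. By Jensen's inequality,
$$\|\hat\beta\|^2=\mathbb E_y[\beta\,y^\top\hat\beta]\le\log\mathbb E_y\big[\beta\,e^{y^\top\hat\beta}\big]\le\log\Gamma+\|\hat\beta\|^2/2.\qquad ◇$$

Let $H=\mathbb E_yh_Q(y)$. Both constant predictions are available, so $|\sum_iy^i|\le h_Q(y)\le N$, and thus $H\ge1$. We apply Lemma 1 to the routings of the trees $T_u$, discard the terms of mean zero, and normalize the others. For every $y$ and almost every $u$, this gives
$$h_Q(y)-\sum_iy^iT_u(x^i)=\sum_{r\ge1}\frac H{\Gamma_r}\,\alpha_r(u)\beta_r(y),\tag{7}$$
with at most $R$ terms, where $\Gamma_r>0$ and $\mathbb E\alpha_r=\mathbb E\beta_r=1$.

Averaging (7) over $y$ shows that $\sum_{r\ge1}\alpha_r(u)/\Gamma_r=1$. Hence $\alpha_r\le\Gamma_r$, and the numbers $1/\Gamma_r$ form a probability vector. Its entropy $\sum_r\Gamma_r^{-1}\log\Gamma_r$ is at most $\log R$. Averaging (7) over $u$ shows that $\beta_r\le2N\Gamma_r$. We also set $\Gamma_0=1$, $\alpha_0=1$ and $\beta_0=h_Q/H$, which satisfy the same pointwise bounds.

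Let $m_r\in\mathbb R^N$ have the entries $\mathbb E_u[\alpha_r(u)\phi(x^i,u)]$. Claims 3 and 4 imply
$$\sum_{r\ge0}\frac{\|m_r\|^2}{\Gamma_r}\le C\ell^3,\qquad\sum_{r\ge0}\frac{\|\hat\beta_r\|^2}{\Gamma_r}\le C\ell.$$
Finally, we multiply (7) by $\sum_iy^i\phi(x^i,u)$ and average over $y$ and $u$. By (6) and the Cauchy–Schwarz inequality,
$$\frac{2N}{k\omega}=H\,m_0^\top\hat\beta_0-\sum_{r\ge1}\frac H{\Gamma_r}\,m_r^\top\hat\beta_r\le CH\ell^2.$$
Since $\mathbb E_yU_Q=1/2+H/(2N)$, the theorem follows from (5). □

The proof uses only the split at the root. One might therefore expect deeper trees to be harder on random labels. The next proposition, a chaining argument of the kind used in geometric discrepancy [16], shows that depth does not change the exponent.

**Proposition 1.** *Fix $p$ and $D$. For every dataset and $1/N\le\varepsilon\le1$, there is a relaxation $Q$ of size $O(N+\varepsilon^{-p-1}\log^DN)$ with*
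$$\mathbb E_y\,U_Q(y)\le\frac12+O\big((\varepsilon+N^{-1/2})\log^{D+1}N\big).$$

*Proof.* Call a set of datapoints *small* if it has at most $\varepsilon N$ elements. We show by induction on $d\le D$ that each set $A$ of datapoints has a family $\mathcal F_d(A)$ of $O((|A|/(\varepsilon N))^{p+1}\log^dN)$ subsets with the following property. The indicator of the intersection of $A$ with any $d$ halfspaces is a signed sum of $O(\log^dN)$ indicators of sets that are small or belong to $\mathcal F_d(A)$.

If $A$ is small, take the empty family. Otherwise, take $\mathcal F_0(A)=\{A\}$. For $d\ge1$, let $I=O(\log N)$ be the least integer with $2^{-I}|A|\le\varepsilon N$. Let $\mathcal H_0=\{\emptyset\}$, and for $i\in[I]$ let $\mathcal H_i$ be a $2^{-i}$-cover on $A$, viewed as a family of subsets of $A$. Link each member of $\mathcal H_i$ to a nearest member of $\mathcal H_{i-1}$. The links at level $i$ give $O(2^{i(p+1)})$ set differences, each with at most $2^{1-i}|A|$ elements.

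Following the links writes the intersection of $A$ with the first halfspace as a signed sum of two small sets and $2I$ of these differences. We let $\mathcal F_d(A)$ be the union of the families $\mathcal F_{d-1}(A')$ over all the differences $A'$. Each level contributes $O((|A|/(\varepsilon N))^{p+1}\log^{d-1}N)$ sets, which completes the induction.

Let $\mathcal F$ be the family for $d=D$ and the whole dataset. Summing over the leaves, we find a number $K=O(\log^DN)$ such that every routing satisfies
$$\chi(w)\in K\operatorname{conv}\big(\{0\}\cup\{\pm\mathbf 1_A:A\in\mathcal F\}\big)+\{z:\|z\|_1\le K\varepsilon N\}.$$
This condition and (1) define a relaxation $Q$ of size $O(N+|\mathcal F|)$. It satisfies $\mathbb E_yh_Q\le K\sqrt{2N\log(2|\mathcal F|+1)}+K\varepsilon N$. □

**Corollary 1.** *For an $L$-smooth dataset, each of the following holds with probability at least $1-1/N$.*

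1. *Fix $p$, $D$, $L$ and $0<a<1/2$. The least size of a relaxation with $\mathbb E_yU_Q\le1/2+N^{-a}$ lies between $N^{ap-1-o(1)}$ and $N^{ap+1+o(1)}$.*
2. *For all $p$ and $D$, the size of $W_D$ is at least*
$$\frac1N\left(\frac{cN}{L^2p^7\log^7N}\right)^{p/2}.$$

*Proof.* For 1, apply Theorem 1 with $R=\lfloor N^{ap-1}/\log^{4p}N\rfloor$ if this is positive, and Proposition 1 with $\varepsilon=N^{-a}/\log^{D+2}N$.

For 2, it suffices to consider $W_1$, which is a projection of $W_D$. Let $R$ be the integer part of the stated bound, and assume $R\ge1$. Then $\log(NR)\le p\log N$. If $W_1$ had size at most $R$, Theorem 1 would contradict (2), provided that $c$ is small enough. □

Smoothness cannot be replaced by the general position assumption of [18]. Distinct points $(t_i,t_i^2,\dots,t_i^p)$ are in general position, and their linear dichotomies are the sign sequences with at most $p$ sign changes. These correspond to paths in an acyclic digraph with $O(Np)$ arcs, so for this dataset $W_1$ has size $O(Np)$.

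## 5 Size of relaxations for arbitrary depth trees

We now design labelings that make many branch nodes interact. For $p\ge5$ and $D\ge2$, define
$$n(p,D)=\max_{1\le j<D,\ 1\le k\le p-4}\ \min\big\{j(p-3-k),\ (2^{D-j}-1)k\big\}.\tag{8}$$
The choice $j=\lfloor D/2\rfloor$, $k=\lfloor(p-3)/2\rfloor$ gives $n(p,D)\ge pD/18$. The choice $j=D-\lceil2\log_2D\rceil$, $k=\lceil p/D\rceil$ gives $n(p,D)=(1-o(1))pD$ as $\min\{p,D\}\to\infty$.

The next lemma reproduces the kernel of Lemma 4 exactly in a weighted classification problem on the cube $\Omega=(-2,2)^p$.

**Lemma 5.** *Let $n=n(p,D)$. There are $\rho>0$, depth $D$ trees $T_u$ and functions $f_v:\Omega\to\mathbb R$, for $u,v\in B^n$, with the following properties.*

1. *The branching rules of $T_u$ are affine in $u$, and $f_v$ is a polynomial in $v$ whose coefficients are bounded measurable functions.*
2. *Every depth $D$ tree $T$ satisfies $\int_\Omega f_v(T_0-T)\ge0$.*
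3. *$\int_\Omega f_v(T_0-T_u)=2\rho^2(u^\top v)^2$.*

*Proof.* Let $j$ and $k$ attain the maximum in (8). Write $x=(x_1,x_2,x_3,x',x'')$ with $x'\in\mathbb R^{p-3-k}$ and $x''\in\mathbb R^k$. We first construct $T_0$.

We call the nodes $s=1,2,4,\dots,2^{j-1}$ *walls*. They have the rules $g_s=x_1\cos\theta_s+x_2\sin\theta_s-1$, with distinct angles $\theta_s\in[0,2\pi)$. Every other branch node has a rule $g_t=x_3-\theta_t$. These heights $\theta_t\in(-1,1)$ are distinct and increase along the in-order traversal of the tree. We call the $2^{D-j}-1$ branch nodes of the subtree rooted at $2^j$ *floors*. Let $H_t$ be the hyperplane of node $t$, and let $e_t=\nabla g_t$ be its unit normal.

The walls are tangent to the cylinder $x_1^2+x_2^2=1$. They divide $\Omega$ into $j+1$ prisms with nonempty interior, one for each subtree hanging from the path of walls. Each subtree slices its prism into slabs of alternating classes.

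For a wall $s$ and a floor $t$, the point $(\cos\theta_s,\sin\theta_s,\theta_t,0,0)$ lies on $H_s$ and $H_t$ and on no other hyperplane. Near this point,
$$T_0=\pm\frac{1+\operatorname{sign}g_s}2\ \pm\ \frac{1-\operatorname{sign}g_s}2\,\operatorname{sign}g_t\tag{9}$$
for some choice of the two signs. It follows that $T_0$ changes sign across a relatively open piece of $H_t\cap\Omega$ for every $t\in\mathcal B$, including the walls.

We can therefore fix small closed boxes in $\Omega$ of two kinds:

- For $t\in\mathcal B$, let $C_t=\{z+\sigma e_t:z\in B_t,\ |\sigma|\le r\}$, where $B_t$ is a cube in $H_t$. We require that $C_t$ meets no other hyperplane and that $T_0=\pm\operatorname{sign}g_t$ on it.
- For a wall $s$ and a floor $t$, let $C_{st}=\{z+\sigma e_s+\tau e_t:z\in B_{st},\ |\sigma|,|\tau|\le r\}$, where $B_{st}$ is a cube in $H_s\cap H_t$. We require that $C_{st}$ meets no other hyperplane and that (9) holds on it.

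Next we perturb the tree. Let $T^\xi$ have the rules $g_t-\xi_t$, where $\xi_t$ is an affine function that is constant in the direction $e_t$. We identify $\xi_t$ with its $p$ coefficients in coordinates on $H_t$ that include $x'$ and $x''$. Let $\xi'$ collect the $x'$-coefficients of the walls, let $\xi''$ collect the $x''$-coefficients of the floors, and let $\zeta$ collect all remaining coefficients. By (8), both $\xi'$ and $\xi''$ have at least $n$ entries.

Write $\Delta(f,T)=\int_\Omega f(T_0-T)$. In the next two claims, $\xi$ ranges over a sufficiently small neighborhood of zero. We use the fact that a polynomial $q$ on a cube can be chosen with any prescribed moments of degree at most two, since the monomials are linearly independent.

*Claim 5. Every quadratic form in the coefficients of $\xi_t$ equals $\Delta(f,T^\xi)$ for some bounded $f$ supported on $C_t$.*

*Proof of claim.* Take $f=|\sigma|\,q(z)\,T_0$ on $C_t$. There, the trees $T_0$ and $T^\xi$ disagree exactly when $\sigma$ lies between $0$ and $\xi_t(z)$. Hence $\Delta(f,T^\xi)=\int_{B_t}q\,\xi_t^2$. We choose the moments of $q$ to be the entries of the matrix of the form. ◇

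*Claim 6. For every entry $\xi'_a$ of $\xi'$ and $\xi''_b$ of $\xi''$, there is a bounded $f$, supported on a box $C_{st}$, with $\Delta(f,T^\xi)=\xi'_a\xi''_b+O(\|\zeta\|^2)$.*

*Proof of claim.* Let the two entries belong to wall $s$ and floor $t$, and let them multiply the coordinates $z'$ and $z''$, respectively. On $C_{st}$ we have $\xi_s=A(z)+\lambda\tau$ and $\xi_t=B(z)+\lambda'\sigma$, where $A,B$ are affine and $\lambda,\lambda'=O(\|\zeta\|)$. The prediction $T^\xi$ is given by (9) with the signs
$$S_1=\operatorname{sign}(\sigma-A-\lambda\tau),\qquad S_2=\operatorname{sign}(\tau-B-\lambda'\sigma).$$

Fix $z$ and integrate over $(\sigma,\tau)\in[-r,r]^2$. The integrals of $S_1$ and $S_2$ are $-4rA$ and $-4rB$. The integral $\Psi(A,B)$ of $S_1S_2$ satisfies
$$\frac{\partial\Psi}{\partial A}=-2\int_{-r}^r\operatorname{sign}\big(\tau-B-\lambda'(A+\lambda\tau)\big)\,d\tau=\frac{4(B+\lambda'A)}{1-\lambda\lambda'},$$
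and a symmetric formula holds for $\partial\Psi/\partial B$. Therefore
$$\Psi(A,B)=\Psi(0,0)+\frac{4AB+2\lambda'A^2+2\lambda B^2}{1-\lambda\lambda'}.$$

Take $f=q(z)$ on $C_{st}$, where $\int q\,z'z''$ is the only nonzero moment of $q$ of degree at most two. All terms that are affine in $z$ then vanish. Let $A',A''$ and $B',B''$ be the coefficients of $z',z''$ in $A$ and $B$. After scaling $q$,
$$\Delta(f,T^\xi)=\frac{A'B''+A''B'+\lambda'A'A''+\lambda B'B''}{1-\lambda\lambda'}.$$
Here $A'=\xi'_a$ and $B''=\xi''_b$, while $A''$, $B'$, $\lambda$ and $\lambda'$ are all $O(\|\zeta\|)$. ◇

Let $M_v$ be the matrix $I_n-vv^\top$, padded with zeros to match $\xi'$ and $\xi''$. Its operator norm is at most one. We combine the functions of Claims 5 and 6, and use Claim 5 to add a large multiple of $\|\zeta\|^2$. This gives $\rho_0>0$ and functions $f_v^*$, supported on the boxes and polynomial in $v$, such that
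$$\Delta(f^*_v,T^\xi)\ \ge\ \|\xi'\|^2+\|\xi''\|^2-2\,\xi'^\top M_v\xi''\ \ge\ 0\qquad\text{if }\|\xi\|\le\rho_0.\tag{10}$$
The first inequality is an equality when $\zeta=0$. It remains to control the trees that are not of the form $T^\xi$.

*Claim 7. There is $\nu>0$ such that every depth $D$ tree that differs from $T_0$ on a subset of $\Omega$ of volume at most $\nu$ agrees, almost everywhere on the boxes, with some $T^\xi$ with $\|\xi\|\le\rho_0$.*

*Proof of claim.* Suppose not, and take counterexamples $T^{(l)}$ whose volumes of disagreement tend to zero. Replace any zero rule by the constant $-1$, and scale all rules to have unit coefficient vectors. Along a subsequence, the rules converge to those of a tree $T^\infty$. The predictions converge off the hyperplanes of $T^\infty$, so $T^\infty=T_0$ almost everywhere in $\Omega$.

Now $T_0$ changes sign across pieces of $|\mathcal B|$ distinct hyperplanes, and $T^\infty$ has only $|\mathcal B|$ rules. Thus the rules of $T^\infty$ are nonzero multiples of the $g_t$, in some order. Every affine function near $g_t$ is a positive multiple of $g_t-\xi_t$ for a small $\xi_t$. Hence, for large $l$, $T^{(l)}$ is almost everywhere a fixed Boolean function of the signs of the functions $g_t-\xi_t^{(l)}$, where $\xi^{(l)}\to0$.

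This Boolean function agrees with that of $T_0$ on every sign pattern that the $g_t$ take on an open subset of $\Omega$. On each box only one or two signs vary, and all their combinations already occur for $\xi=0$. So $T^{(l)}=T^{\xi^{(l)}}$ almost everywhere on the boxes for large $l$, a contradiction. ◇

Let $U\subset\Omega$ consist of the points within a fixed distance of some $H_t$, with the distance chosen so that $U$ has volume at most $\nu/2$. Define
$$f_v=f_v^*+\Lambda\,T_0\,\mathbf 1_{\Omega\setminus U}.$$
The added term contributes $2\Lambda\operatorname{vol}\{x\in\Omega\setminus U:T\ne T_0\}\ge0$ to $\Delta(f_v,T)$. For the trees covered by Claim 7, property 2 follows from (10). For all other trees the contribution is at least $\Lambda\nu$, which exceeds $2\int|f_v^*|$ for all $v\in B^n$ if $\Lambda$ is large. This proves property 2.

Finally, let $T_u=T^\xi$, where $\zeta=0$ and both $\xi'$ and $\xi''$ equal $\rho u$ padded with zeros. For small $\rho$, these trees agree with $T_0$ on $\Omega\setminus U$. The equality case of (10) then gives $\Delta(f_v,T_u)=2\rho^2(u^\top v)^2$. □

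We can now prove our second main result.

**Theorem 2.** *Fix $p\ge5$ and $D\ge2$ with $n=n(p,D)\ge5$, a number $0<\gamma<1/2$, and a density that is bounded away from zero on some ball. Let $x^1,\dots,x^N$ be independent samples from this density. With probability at least $1-1/N$, every relaxation $Q$ has size at least*
$$c\left(\operatorname{gap}(Q)+\sqrt{\frac{\log N}N}\right)^{-(n-4)/2+\gamma}.$$

*Proof.* An invertible affine change of coordinates does not affect $W_D$. We may thus assume that the density $\varrho$ is bounded away from zero on $\Omega$. Take $T_u$ and $f_v$ from Lemma 5. Put $\bar y_v=\theta f_v/\varrho$ on $\Omega$ and $\bar y_v=0$ elsewhere, with $\theta>0$ so small that $|\bar y_v|\le1$ for all $v\in B^n$.

The functions $\bar y_v$ are combinations, with bounded coefficients, of finitely many bounded functions. Also, depth $D$ trees induce only polynomially many prediction vectors on any finite point set. Let $\varepsilon_N=C\sqrt{\log N/N}$. By the Vapnik–Chervonenkis uniform convergence theorem [21], with probability at least $1-1/N$,
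$$\Big|\frac1N\sum_i\bar y_v(x^i)T(x^i)-\theta\int_\Omega f_vT\Big|\le\varepsilon_N\qquad\text{for all }v\in B^n\text{ and all trees }T.\tag{11}$$
Assume that (11) holds.

Given $v$, draw the labels $y^i$ independently with means $\bar y_v(x^i)$, and write $\mathbb E_v$ for the expectation. As in (2), after increasing $C$ we have
$$\mathbb E_v\max_T\frac1N\sum_i\big(y^i-\bar y_v(x^i)\big)T(x^i)\le\varepsilon_N.$$
By Lemma 5, $T_0$ maximizes $\int_\Omega f_vT$ over all trees. Together with (11) and the definition of the gap, this yields
$$-\varepsilon_N\le\frac1N\,\mathbb E_vh_Q(y)-\theta\int_\Omega f_vT_0\le2\varepsilon_N+2\operatorname{gap}(Q).$$

Let $w^u$ be the routing of $T_u$, and let $R$ be the size of $Q$. We average the identity of Lemma 1 at $w^u$ over the labels. By the last display, (11) and property 3 of Lemma 5,
$$\Big|\frac1N\sum_{r=1}^R\alpha_r(w^u)\,\mathbb E_v\beta_r(y)-2\theta\rho^2(u^\top v)^2\Big|\le3\varepsilon_N+2\operatorname{gap}(Q)\qquad\forall u,v\in B^n.$$
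The two factors in each term are bounded nonnegative measurable functions of $u$ and of $v$, respectively. We divide by $2\theta\rho^2$ and apply Lemma 4. □

Combining the two theorems with Lemma 2 determines the size of $W_D$ up to an absolute constant factor in the exponent.

**Corollary 2.** *Fix $p\ge5$, $D\ge1$ and a continuous density on $[0,1]^p$, and sample the feature vectors independently from it. With probability tending to one as $N\to\infty$, the size of $W_D$ lies between $N^{pD/150}$ and $O(N^{pD})$. The constant $1/150$ can be replaced by any constant below $1/4$ if $p$ and $D$ are large enough.*

*Proof.* The upper bound is in Lemma 2. The density is bounded above, and it is bounded away from zero on some ball. For $D=1$, Corollary 1 gives the lower bound $N^{p/2-1-o(1)}$.

Let $D\ge2$ and $n=n(p,D)$. The size of $W_D$ is at least its dimension, which is at least $N$ [18]. If $n\ge5$, Theorem 2 with $Q=W_D$ gives every exponent below $(n-4)/4$. The first statement follows from $\max\{1,(n-4)/4\}\ge n/8\ge pD/144$. The second follows from $n=(1-o(1))pD$. □
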